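# A Short Proof of the Local Convergence of a Seventh Order Method without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Sharma, Argyros and Parhi gave a convergence radius for a derivative-free three-step method in Banach spaces. Their conditions bound first-order divided differences at the substeps, and so presuppose that the substeps lie in the domain of the operator. We prove their theorem, with the same conditions and the same radius, from a single contraction estimate for the full step. The only tools are the secant identity and the Banach lemma, and two of the assumed bounds are never used. The proof also closes a gap: an example shows that an intermediate estimate in the published argument can fail under these conditions.

**Keywords:** derivative free method; divided difference; local convergence; convergence radius

## 1. Introduction

Many problems of applied analysis lead to an equation

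$$\mathscr G(y)=0, \tag{1}$$

where $\mathscr G:\Omega\subseteq\mathscr Y_1\to\mathscr Y_2$ is a Fréchet differentiable operator between Banach spaces and $\Omega$ is open and convex. Methods of Steffensen type replace the derivative by a divided difference. This is a bounded linear operator $\mathscr G[u,v]$, given for $u,v\in\Omega$, that satisfies the secant identity

$$\mathscr G[u,v](u-v)=\mathscr G(u)-\mathscr G(v). \tag{2}$$

Such methods form $y\pm\mathscr G(y)$, so $\mathscr Y_1$ and $\mathscr Y_2$ are identified as vector spaces.

Wang, Zhang, Qian and Teng [1] proposed the method

$$\begin{aligned}
s_k&=y_k-A_k^{-1}\mathscr G(y_k),\\
z_k&=s_k-\big(3I-2A_k^{-1}\mathscr G[s_k,y_k]\big)A_k^{-1}\mathscr G(s_k),\\
y_{k+1}&=z_k-\Big(\tfrac{13}{4}I-A_k^{-1}\mathscr G[z_k,s_k]\big(\tfrac72I-\tfrac54A_k^{-1}\mathscr G[z_k,s_k]\big)\Big)A_k^{-1}\mathscr G(z_k),
\end{aligned} \tag{3}$$

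where $A_k=\mathscr G[y_k+\mathscr G(y_k),\,y_k-\mathscr G(y_k)]$. They established order seven by Taylor expansion, which requires higher derivatives and yields no radius. Argyros, Sharma, Argyros and Parhi [2, Theorem 1] supplied a radius under first-order conditions, using majorant functions on a restricted domain. That approach has also been applied to frozen Steffensen-type methods in [3]. The closest earlier work is [2] itself, and we know of no other proof of its theorem.

The argument in [2] is a simultaneous induction on four assertions, which keeps every substep inside the convergence ball. It has two gaps. First, the factor $2$ in its identity (16) is missing from its estimate (19), and the second substep can in fact leave the ball. Second, its estimate (20) uses a bound on $\mathscr G[z,s]$ where the algebra calls for one on $\mathscr G'(y_*)^{-1}\mathscr G[z,s]$. Correcting the constants would change the radius, and hence the theorem.

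We leave the theorem unchanged and simplify the argument. Written in terms of the chord map $x\mapsto x-A_k^{-1}\mathscr G(x)$, the method has weights $I+2D$ and $I+E+\frac54E^2$, where the hypotheses bound $D$ and $E$ directly. One line then handles every step in which the second substep obeys the estimate claimed in [2]. A second use of (2) handles the steps overlooked there. The four-part induction, the majorant for the first substep and the bound on $\mathscr G[z,s]$ all become unnecessary.

The chord map and the residual identity behind (9) below are classical tools for Newton-like methods; see [4] for background. The conditions, the majorant functions and the way $A_k$ is inverted are taken from [2].

Section 2 contains the theorem and its proof. Section 3 gives two examples, and Section 4 concludes.

## 2. Local Convergence

We first recall the setting of [2]. Let $\mathscr P_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and assume that $\mathscr P_0-1$ has a smallest positive zero $R_0$. Let $\mathscr P,\mathscr P_1,\dots,\mathscr P_4:[0,R_0)\to[0,\infty)$ be continuous and nondecreasing, and let $a,b,c,d\ge0$. On $[0,R_0)$, put $\beta=1/(1-\mathscr P_0)$ and

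$$\mathscr Q_1=\beta\mathscr P,\qquad 
\mathscr Q_2=\beta\mathscr P_1+c\beta^2\mathscr P_2,\qquad 
\mathscr Q_3=\Big(\beta\mathscr P_3+\frac{9+5d\beta}{4}\,c\beta^2\mathscr P_4\Big)\mathscr Q_2 .$$

Assume that each $\mathscr Q_j-1$ has a smallest zero $r_j$ in $(0,R_0)$, and set

$$r_*=\min\{r_1,r_2,r_3\}. \tag{4}$$

The functions $\mathscr P_0$ and $\mathscr Q_j$ are nondecreasing, so they are less than $1$ on $[0,r_*)$.

Open and closed balls are written $U(x,\delta)$ and $U[x,\delta]$. Let $y_*\in\Omega$ be a simple solution of (1), so that $L=\mathscr G'(y_*)$ is invertible. For a point $y$, write $A=\mathscr G[y+\mathscr G(y),y-\mathscr G(y)]$, and let $s,z$ be the first two substeps of (3) started at $y$. The conditions (A) are the following.

$(a_1)$ For every $y\in\Omega$,

$$\|L^{-1}(A-L)\|\le\mathscr P_0(\|y-y_*\|),\qquad \|I+\mathscr G[y,y_*]\|\le a,\qquad\|I-\mathscr G[y,y_*]\|\le b.$$

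$(a_2)$ For every $y\in\Omega_0=\Omega\cap U(y_*,R_0)$, with $t=\|y-y_*\|$,

$$\begin{aligned}
\|L^{-1}(A-\mathscr G[y,y_*])\|&\le\mathscr P(t), &\qquad \|L^{-1}(A-\mathscr G[s,y_*])\|&\le\mathscr P_1(t),\\
\|L^{-1}(A-\mathscr G[s,y])\|&\le\mathscr P_2(t), & \|L^{-1}(A-\mathscr G[z,y_*])\|&\le\mathscr P_3(t),\\
\|L^{-1}(A-\mathscr G[z,s])\|&\le\mathscr P_4(t), & \|L^{-1}\mathscr G[y,y_*]\|&\le c,
\end{aligned}$$

and $\|\mathscr G[z,s]\|\le d$.

$(a_3)$ $U[y_*,r]\subset\Omega$ for $r=\max\{1,a,b\}\,r_*$.

These inequalities, here as in [2], presuppose that the divided differences in them exist. In particular, $(a_2)$ includes $s,z\in\Omega$. It does not require $z\in\Omega_0$.

We use the Banach lemma [4]: if $S$ is a bounded operator on a Banach space and $\|I-S\|\le\theta<1$, then $S$ is invertible and $\|S^{-1}\|\le1/(1-\theta)$.

**Theorem 1.** *Assume the conditions (A), and let $y_0\in U(y_*,r_*)\setminus\{y_*\}$. Then the iterates $y_k$ of method (3) remain in $U(y_*,r_*)$ and converge to $y_*$. More precisely,*

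$$\|y_{k+1}-y_*\|\le\lambda\|y_k-y_*\|,\qquad\lambda=\max\Big\{\mathscr Q_3(\|y_0-y_*\|),\ \frac{157}{162}\Big\}<1. \tag{5}$$

**Proof.** Translate so that $y_*=0$. Then $\mathscr G(x)=\mathscr G[x,0]x$ by (2). Since $L^{-1}\mathscr G(x)=x+o(\|x\|)$, condition $(a_2)$ forces $c\ge1$.

Consider one step $y\mapsto s,z,y_+$ with $0<t=\|y\|<r_*$. Evaluate all scalar functions at $t$, and write $|x|=\|x\|/t$ for vectors, so that $|y|=1$. Put

$$\alpha=\beta\mathscr P_1,\qquad\gamma=c\beta^2\mathscr P_2,\qquad p=\beta\mathscr P_3,\qquad q=c\beta^2\mathscr P_4 .$$

By (4),

$$Q:=\alpha+\gamma=\mathscr Q_2<1,\qquad\big(p+\tfrac94q\big)Q\le\mathscr Q_3<1. \tag{6}$$

By $(a_1)$ and the Banach lemma, $A$ is invertible and $\|A^{-1}L\|\le\beta$. Let

$$F=A^{-1}\mathscr G,\qquad T(x)=x-F(x),\qquad D=I-A^{-1}\mathscr G[s,y],\qquad E=I-A^{-1}\mathscr G[z,s].$$

Method (3) now reads

$$s=T(y),\qquad z=T(s)-2DF(s),\qquad y_+=T(z)-\big(E+\tfrac54E^2\big)F(z). \tag{7}$$

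Conditions $(a_2)$ and $(a_3)$ give

$$\begin{gathered}
|T(s)|\le\alpha|s|,\qquad|T(z)|\le p|z|,\qquad |F(x)|\le c\beta|x|\ \text{ for }|x|\le1,\\
\|D\|\le\frac{\gamma}{c\beta}\le\gamma,\qquad\|E\|\le\frac{q}{c\beta}\le q.
\end{gathered} \tag{8}$$

By (2), $F(s)=F(y)+(I-D)(s-y)=DF(y)$, so $|F(s)|\le\gamma$. Hence $|s|\le\alpha|s|+\gamma$, which gives $|s|<1$ by (6). Therefore

$$|F(s)|\le\gamma,\qquad|s|\le Q,\qquad|z|\le\alpha Q+2\gamma^2\le2Q^2. \tag{9}$$

*Case 1: $|z|\le Q$.* The bound on $F$ in (8) applies at $z$. Since $qQ<\frac49$, we obtain from (6)–(9)

$$|y_+|\le(p+q)|z|+\tfrac54q^2|z|\le(p+q)Q+\tfrac52(qQ)^2\le\big(p+\tfrac{19}{9}q\big)Q\le\mathscr Q_3 .$$

*Case 2: $|z|>Q$.* By (9), this forces $\gamma>\frac12$, and then both $|s|$ and $|z|$ are at most $2\gamma Q$. Identity (2) gives $T(z)=T(s)+E(z-s)$. Using this twice,

$$T(z)-EF(z)=T(s)+E\big(T(z)-s\big)=T(s)-EF(s)+E^2(z-s).$$

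Thus (7) becomes

$$y_+=T(s)-EF(s)-E^2\big(s+\tfrac14z-\tfrac54T(z)\big).$$

With $u=\frac94qQ\in[0,1)$, estimates (8) and (9) yield

$$|y_+|\le\alpha+q\gamma+\tfrac52q^2\gamma Q(1+p)=\alpha+\frac\gamma Q\Big(\frac49u+\frac{40}{81}u^2(1+p)\Big).$$

Since $Q>\frac12$, (6) gives $p\le2(1-u)$. Hence $u^2(1+p)\le u^2(3-2u)=1-(1-u)^2(1+2u)\le1$. Finally, $\alpha\le1-\gamma/Q$ and $\gamma/Q>\frac12$, so

$$|y_+|\le1-\frac\gamma Q+\frac{76}{81}\cdot\frac\gamma Q<\frac{157}{162}.$$

In both cases $\|y_+\|\le\max\{\mathscr Q_3(t),\frac{157}{162}\}\|y\|$. The function $\mathscr Q_3$ is nondecreasing and the method fixes $y_*$, so iterating this inequality proves (5). □

**Remark 1.**

(a) The proof never uses the two inequalities of $(a_2)$ that involve $\mathscr P$ and $d$. One may therefore delete them and set $d=0$ in $\mathscr Q_3$. The radius $r_*$ can then be replaced, in $(a_3)$ and in the theorem, by any $\rho\le R_0$ such that $\mathscr Q_2,\mathscr Q_3<1$ on $[0,\rho)$.

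(b) Theorem 1 of [2] asserts convergence only. Its proof also claims the estimates (10)–(12) of that paper, which in our notation are

$$|s|\le\mathscr Q_1,\qquad|z|\le\mathscr Q_2,\qquad|y_+|\le\mathscr Q_3 .$$

The first always holds under (A), because $s=A^{-1}(A-\mathscr G[y,0])y$. The second defines Case 1, and Example 1 shows that it can fail. The third is proved above whenever the second holds. In Case 2 we claim only the factor $157/162$.

(c) By (7) and (8), $|z|\le(\alpha+2\gamma)|s|\le2Q\min\{\mathscr Q_1,\mathscr Q_2\}$. So all three estimates in (b) hold whenever $\min\{\mathscr Q_1(t),\mathscr Q_2(t)\}\le\frac12$.

## 3. Numerical Examples

The proof does not depend on this section. The first example shows that Case 2 occurs under the conditions (A).

**Example 1.** Let $\mathscr Y_1=\mathscr Y_2=\Omega=\mathbb C$, regarded as a real space. Here $|\cdot|$ denotes the modulus. Choose a smooth $\psi:\mathbb C\to[0,0.9]$ with $\psi(1)=0.9$ that vanishes outside $B=U[1,0.001]$, and let $K\ge1$ be a Lipschitz constant for it. Define

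$$Lx=\frac{i\bar x}{10},\qquad\mathscr G(x)=L\big(x-i\psi(x)\big),\qquad\mathscr G[u,v]h=L\Big(h-i\,\frac{\psi(u)-\psi(v)}{u-v}\,h\Big)\quad(u\ne v),$$

and $\mathscr G[u,u]=\mathscr G'(u)$. Then $y_*=0$ is a simple solution with $\mathscr G'(0)=L$. We always have $\|L^{-1}(\mathscr G[u,v]-L)\|\le K$, and $\mathscr G[u,v]=L$ when $u,v\notin B$.

Let $|y|\le1.01$. We check that $y\pm\mathscr G(y)\notin B$, so that $A=L$. If $y\in B$, then $|\mathscr G(y)|\ge0.0999$ exceeds the diameter of $B$. If $y\notin B$, then $y\pm\mathscr G(y)=(I\pm L)y$. The inverse $(I\pm L)^{-1}=(I\mp L)/0.99$ maps $B$ to points of modulus at least $(\sqrt{1.01}-0.0011)/0.99>1.01$, which settles this case too.

For such $y$ outside $B$, it follows that $s=z=0$, and every divided difference in $(a_2)$ equals $L$. For $y\in B$ and $\tau=\psi(y)$, we find

$$s=i\tau,\qquad z=\frac{2\tau^2}{y-i\tau},\qquad\operatorname{Re}z\le\frac{2.002\,\tau^2}{0.999^2(1+\tau^2)}<0.9 .$$

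Hence $s,z\notin B$, and $\mathscr G[s,0]=\mathscr G[z,0]=\mathscr G[z,s]=L$. The norms to be bounded by $\mathscr P$, $\mathscr P_2$ and $c$ are, respectively,

$$\frac{\tau}{|y|}\le0.91,\qquad\frac{\tau}{|y-i\tau|}\le0.7,\qquad\frac{|y-i\tau|}{|y|}\le1.4 .$$

Put $\omega(t)=100K\max\{t-1,0\}$, so that $\omega(t)\ge K$ for $t\ge1.01$. The conditions (A) then hold with

$$\mathscr P_0=\mathscr P_1=\mathscr P_3=\mathscr P_4=\omega,\qquad\mathscr P=0.91+\omega,\qquad\mathscr P_2=0.7+\omega,$$

and $a=b=1.14$, $c=1.4$, $d=0.1$. On $[0,1]$ the functions $\mathscr Q_1,\mathscr Q_2,\mathscr Q_3$ equal $0.91$, $0.98$ and $0$, and they tend to infinity at $R_0$. Thus $1<r_*<R_0\le1.01$ and $r<1.16$.

For the admissible starting point $y_0=1$,

$$|z_0|=\frac{1.62}{\sqrt{1.81}}>1.2,\qquad\text{whereas}\qquad\mathscr Q_2(|y_0|)\,|y_0|=0.98 .$$

So estimate (11) of [2] fails. Moreover, $z_0$ lies outside both $\Omega_0$ and $U[0,r]$. The requirement $z\in\Omega$ implicit in $(a_2)$ therefore cannot be obtained from $(a_3)$.

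**Example 2.** In [2, Example 1], the functions $\mathscr P$ and $\mathscr P_0$ are constant multiples of $t$, so $\mathscr Q_1(t)/t$ is nondecreasing. The radii reported there are $r_1\approx0.1348$ and $r_*\approx0.0394$. Since $r_*<r_1/2$, we have $\mathscr Q_1<\frac12$ on $[0,r_*)$. By Remark 1(c), only Case 1 arises with these majorants, and the three error estimates of [2] are recovered.

## 4. Conclusions

Under the conditions (A), method (3) converges on the whole ball stated in [2]. Once the method is written in the form (7), this follows from one contraction estimate, without the bounds involving $\mathscr P$ and $d$. The second substep may leave the ball, but the secant identity shows that the full step still reduces the error.

## References

1. Wang, X.; Zhang, T.; Qian, W.; Teng, M. Seventh-order derivative-free iterative method for solving nonlinear systems. *Numer. Algor.* **2015**, *70*, 545–558.
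2. Argyros, I.K.; Sharma, D.; Argyros, C.I.; Parhi, S.K. Extending the local convergence of a seventh convergence order method without derivatives. *Foundations* **2022**, *2*, 338–347.
3. Argyros, I.K.; George, S. Local convergence analysis of frozen Steffensen-type methods under generalized conditions. *J. Numer. Anal. Approx. Theory* **2023**, *52*, 155–161.
4. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
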